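\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Open problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\ind}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
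\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\CAND}{\mathsf{CAND}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\He}{\mathsf h}

\title{The noise threshold for reliably locating\\ isolated perceptron solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the asymmetric binary perceptron with $N$ variables and a proportional number of Gaussian constraints. Gong, Huang, Li and Sellke proved that an algorithm which is stable under Gaussian resampling at noise level $\omega(\log N/N)$ locates a linearly isolated solution with probability at most $0.84233+o(1)$. We show that an obstruction of this kind begins at noise level of order $1/(N\log^2N)$, and no earlier.

At every fixed density and margin, stability at noise level $\omega(1/(N\log^2N))$ bounds the success probability by $1/e+o(1)$. Conversely, in the interior of the satisfiable region, there is a randomized exponential-time algorithm that outputs a linearly isolated solution with probability $1-o(1)$ and is stable at every noise level $o(1/(N\log^2N))$. In that region, and for small enough $\iota>0$, the polynomial degree needed to locate an $\iota N$-isolated solution with high probability therefore has its threshold at order $N\log^2N$. The earlier result excluded degree $o(N/\log N)$.

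The main new ingredient is a lower bound, valid for all isolated solutions simultaneously, on a weighted count of nearly tight constraints. We combine it with a Hardy-type estimate and with a Poisson-type bound on the probability of lying in exactly one of a family of orthants.
\end{abstract}

\section{Introduction}

The perceptron asks for a weight vector that classifies a list of random patterns correctly. Its mathematical study goes back to Cover \cite{Cov65}. When the weights are restricted to $\Sigma_N=\{-1,+1\}^N$, as in the work of Krauth and M\'ezard \cite{KM89}, it becomes a dense random constraint satisfaction problem in which almost every solution is far from all the others. This paper asks how sensitive to its input an algorithm must be if it is to find such a solution.

\subsection{The perceptron model}

Fix $\kappa\in\R$ and $\alpha>0$, and let $M/N\to\alpha$. Let $G$ be an $M\times N$ matrix of independent standard Gaussians with rows $g^1,\dots,g^M$. The \emph{slack} of $\sigma\in\Sigma_N$ in constraint $a$, and the solution set, are
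\[
s_a(\sigma)=s_a(\sigma;G):=\la g^a,\sigma\ra-\kappa\sqrt N,\qquad
\cS(G)=\cS(G,\kappa):=\{\sigma\in\Sigma_N:\ s_a(\sigma)\ge0\text{ for all }a\}.
\]
This is the asymmetric binary perceptron, and it is the only model treated here.

\paragraph{Satisfiability and algorithms.}
For each $\kappa$, solutions exist with high probability when $\alpha$ is small \cite{Tal11,BNSX22}. For the threshold at $\kappa=0$ predicted in \cite{KM89}, see \cite{DS19,Hua24}. Efficient algorithms are known in part of the satisfiable region \cite{KR98,ALS22,LSZ25}.

\paragraph{Strong freezing.}
A typical solution has no other solution within Hamming distance $\iota N$, for some $\iota>0$. This prediction \cite{KM89,HK14} was proved for the symmetric variant of the model in \cite{PX21,ALS21}, and for the present model by Gong and Li \cite{GL26}. Efficient algorithms are thought to succeed by reaching rare, well-connected parts of the solution set \cite{BIL15,ALS22}. El Alaoui and Gamarnik \cite{EG25} asked whether isolated solutions are themselves hard to find.

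\subsection{Main results: the noise threshold for isolated solutions}

Gong, Huang, Li and Sellke \cite{GHLS26} gave the first hardness result for this question. We use their definitions.

\begin{definition}[Isolation and locating]
For a real $K\ge1$, a solution is \emph{$K$-isolated} if no other solution lies within Hamming distance $K$ of it. The set of these solutions is $\cS^\circ_K(G)$. An \emph{algorithm} is a measurable map $\cA_N(G,\omega)\in[-1,1]^N$, where the seed $\omega$ is independent of $G$. It \emph{$K$-locates} an element of a set $T\subseteq\Sigma_N$ if its output is within Euclidean distance $\sqrt K/3$ of a point of $T$.
\end{definition}

\begin{definition}[Stability]
Let $G'$ be an independent copy of $G$, and for $\eta\in(0,1)$ put
\begin{equation}\label{eq:noise}
\wt G=\sqrt{1-\eta}\,G+\sqrt\eta\,G'.
\end{equation}
An algorithm is \emph{$(\rho,t)$-stable at noise level $\eta$} if $\P[\|\cA_N(G,\omega)-\cA_N(\wt G,\omega)\|_2>\rho]\le t$.
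\end{definition}

Theorem~1.1 of \cite{GHLS26} concerns $K=\iota N$ and algorithms that are $(o(\sqrt N),o(1))$-stable at a noise level $\log N/N\ll\eta_N\ll1$. It bounds their probability of $K$-locating a $K$-isolated solution by $(3\sqrt{17}-9)/4+o(1)$, which is about $0.842$. Stability at a smaller noise level is a weaker assumption, up to a factor of two in $\rho$ and $t$ (Lemma~\ref{lem:weaker}). We determine how small the noise level can be taken.

\subsubsection{The obstruction above the threshold}

\begin{theorem}\label{thm:main}
Fix $\kappa\in\R$, $\alpha>0$ and $\beta\in(0,1)$, and let $N^\beta\le K\le N$. Suppose that $\eta_N\in(0,1)$ satisfies
\begin{equation}\label{eq:eta}
\eta_N=\omega\Big(\frac1{N\log^2N}\Big),
\end{equation}
and that $\cA_N$ is $(\rho_N,t_N)$-stable at noise level $\eta_N$, with $\rho_N\le\sqrt K/12$ and $t_N=o(1)$. Then
\[
\P\big[\cA_N\text{ $K$-locates a $K$-isolated solution}\big]\le\frac1e+o(1).
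\]
\end{theorem}

With $K=\iota N$, this weakens the noise hypothesis of \cite[Theorem~1.1]{GHLS26} by a factor $\log^3N$ and lowers its constant to $1/e\approx0.368$. The value $1/e$ appears in \cite[Section~4]{GHLS26} as the bound suggested by a Poisson heuristic. The same proof gives more for algorithms that usually locate some solution.

\begin{theorem}\label{thm:high}
In the setting of Theorem~\ref{thm:main}, fix $\delta\in(0,1/e]$ and suppose that $\cA_N$ $K$-locates a solution with probability at least $1-\delta$. Then
\[
\P\big[\cA_N\text{ $K$-locates a $K$-isolated solution}\big]\le\delta\log(1/\delta)+o(1).
\]
\end{theorem}

For comparison, the proof of \cite[Theorem~1.4]{GHLS26} gives $O(\delta^{1/4})+o(1)$ when $\eta_N\gg\log N/N$.

\subsubsection{A stable algorithm below the threshold}

Call $(\alpha,\kappa)$ \emph{strictly satisfiable} if, for some $\delta_0>0$, the perceptron with $\lceil(\alpha+\delta_0)N\rceil$ constraints and margin $\kappa+\delta_0$ has a solution with probability $1-o(1)$. These pairs form the interior of the satisfiable region in the $(\alpha,\kappa)$-plane. For each $\kappa$, they include all sufficiently small $\alpha$ \cite{BNSX22}.

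\begin{theorem}\label{thm:converse}
Let $(\alpha,\kappa)$ be strictly satisfiable. There are $\iota_0>0$ and a randomized algorithm $\cA_N$ with values in $\Sigma_N$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\cA_N(G)$ is an $\iota_0N$-isolated solution with probability $1-o(1)$;
\item for every sequence $\eta_N=o(1/(N\log^2N))$, the algorithm is $(0,o(1))$-stable at noise level $\eta_N$.
\end{enumerate}
\end{theorem}

Thus, for strictly satisfiable parameters, the scale in \eqref{eq:eta} is optimal for all $N^\beta\le K\le\iota_0N$. The algorithm enumerates $\Sigma_N$, so it is not efficient.

\subsubsection{Low-degree consequence}

As in \cite{GHLS26}, a \emph{degree-$D$ algorithm} is the coordinatewise projection onto $[-1,1]^N$ of a map $\cA_N^\circ(G,\omega)\in\R^N$ with two properties. For each seed, its coordinates are polynomials in $G$ of degree at most $D$. Also, $\E\|\cA^\circ_N\|_2^2\le CN$ for a fixed constant $C$.

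\begin{corollary}\label{cor:degree}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Fix $\kappa\in\R$, $\alpha>0$ and $\beta\in(0,1)$, and let $N^\beta\le K\le N$. An algorithm of degree $o(K\log^2N)$ $K$-locates a $K$-isolated solution with probability at most $1/e+o(1)$.
\item Let $(\alpha,\kappa)$ be strictly satisfiable, and fix $0<\iota\le\iota_0$. For every $D_N=\omega(N\log^2N)$, some degree-$D_N$ algorithm $\iota N$-locates an $\iota N$-isolated solution with probability $1-o(1)$.
\end{enumerate}
\end{corollary}

The range of degrees excluded in \cite{GHLS26} is $o(K/\log N)$.

\begin{remark}[A superlinear degree threshold]
Exhaustive search finds an isolated solution, when there is one, in time $2^{O(N)}$. The low-degree heuristic \cite{Hop18} matches degree $D$ with time $e^D$, up to logarithmic factors in the exponent. Corollary~\ref{cor:degree} gives a natural problem in which those factors are needed, and it determines their order.
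\end{remark}

\subsection{Related work}

\subsubsection{Hardness of isolated solutions}
The closest work is \cite{GHLS26}. Its proof shows that an isolated solution has a constraint of slack $O(\sqrt{\log N})$, so that noise $\eta\gg\log N/N$ destroys it with probability at least $1/2-o(1)$. Pitt's correlation inequality is then applied to the solutions of $\wt G$ in a ball around $\cA_N(G)$. We keep this ball, and also the use of Jensen's inequality for correlated instances. The other steps have to change, because noise near our threshold moves a slack by only about $1/\log N$.

Li and Schoenbach \cite{LS26} proved that online algorithms output an isolated solution with probability $o(1)$, already at isolation radius $\omega(\log^4N)$. Their hypothesis restricts the order in which the columns are read and does not involve noise stability.

\subsubsection{Low-degree polynomials}
Lower bounds for polynomials in random search problems usually combine stability with an overlap gap property \cite{Gam21,GJW24}. Huang and Sellke \cite{HS25} reach degree $o(N)$ in several models, and they note that exhaustive search suggests this range may be the largest possible. In the binary perceptron, when any solution is accepted, the optimal approximation degree at small fixed error is $\Theta(N)$ between an algorithmic threshold and the satisfiability threshold \cite{Q26}. Corollary~\ref{cor:degree} shows that asking for an isolated solution leads to a larger order.

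\subsection{Technical overview}

\paragraph{Isolation forces many small slacks.}
There are about $\exp(k\log(N/k))$ ways to flip $k$ coordinates, and a typical flip moves each slack by about $\sqrt k$. One expects that blocking all of them takes on the order of $k\log(N/k)$ constraints with slack $O(\sqrt k)$, in analogy with the entropy condition in partial coloring \cite{Spe85}. Summing over dyadic $k$ suggests that an isolated solution satisfies
\begin{equation}\label{eq:H}
H(\sigma)=H(\sigma;G):=\sum_{a=1}^M\frac1{(1+s_a(\sigma))^2}\gtrsim\log^2N.
\end{equation}
We prove this for all isolated solutions at once, which is necessary because an algorithm may pick a very atypical one. A second moment argument and Gaussian concentration produce a flip that works up to a small error. A much shorter second flip removes the error.

\paragraph{Small slacks force noise sensitivity.}
Hardy's inequality $\int_0^\infty (f')^2\ge\frac14\int_0^\infty f^2/x^2$, for $f(0)=0$, is proved using the function $\sqrt x$. We use the same function in each constraint. The conclusion is that any set of instances on which $\sigma$ is a solution satisfying \eqref{eq:H} is left at rate at least of order $N\log^2N$ under noise.

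\paragraph{The constant $1/e$.}
We reveal all of the noise except one scalar per row. Each candidate near $\cA_N(G)$ then solves $\wt G$ exactly when these $M$ scalars lie in an orthant. Using the noise sensitivity above, we show that the orthant of the located solution has vanishing measure. A general inequality bounds by $1/e+o(1)$ the chance of lying in one such orthant and in no other.

\paragraph{The matching algorithm.}
We sample a solution with weight $\prod_aw(s_a/\sqrt N)$, where $w(x)$ behaves near zero like a large multiple of $x\log(1/x)$. The sample has just enough small slacks to be isolated, and its weight barely changes under noise below the threshold.

\subsection{Organization}
Section~\ref{sec:properties} proves \eqref{eq:H} and the resulting noise sensitivity. Section~\ref{sec:proofs} proves the main results, and Section~\ref{sec:discussion} lists some questions that we do not settle.

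\subsection{Notations}
Asymptotics are as $N\to\infty$, and $N$ is always taken large. Constants $c,C>0$ may depend on the fixed parameters and may change from line to line. We write $\xi$ for a standard Gaussian and $\Phi$ for its distribution function. For $I\subseteq[N]$, the vector $\sigma_I$ agrees with $\sigma$ on $I$ and vanishes elsewhere, so flipping $I$ gives $\sigma-2\sigma_I$. On $\Sigma_N$ we have $\|\sigma-\sigma'\|_2^2=4\dH(\sigma,\sigma')$. The seed is often suppressed.

\subsection{Preliminaries: Gaussian tools and stability}

We use the following standard facts; see \cite{LT91} for the first three.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:contr} \emph{Symmetrization and contraction.} If $G_1,\dots,G_N$ are the columns of $G$, then
\[
\E\sup_{\|u\|_1\le1}\Big|\sum_i\big(|\la G_i,u\ra|-\E|\la G_i,u\ra|\big)\Big|\le4\,\E\Big\|\sum_iG_i\Big\|_\infty .
\]
\item\label{F:iso} \emph{Isoperimetry.} If a set has standard Gaussian measure at least $1/20$, then for $u\ge2$ the points at distance at least $u$ from it have measure at most $e^{-(u-2)^2/2}$.
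\item\label{F:sud} \emph{Sudakov minoration and concentration.} If $X_1,\dots,X_n$ are jointly Gaussian standard variables with pairwise correlations at most $1-\eps$, then $\P[\max_jX_j\le c\sqrt{\eps\log n}-u]\le e^{-u^2/2}$ for $u\ge0$, where $c>0$ is absolute.
\item\label{F:herm} \emph{Hermite expansion.} The orthonormal Hermite polynomials satisfy $\E[\He_i(X)\He_j(Y)]=q^j\ind\{i=j\}$ for standard Gaussians of correlation $q$. They also satisfy $\He_j'=\sqrt j\,\He_{j-1}$ and
\[
\He_d(\sqrt{1-\eta}\,x+\sqrt\eta\,y)=\sum_{j=0}^d\Big(\binom dj\eta^j(1-\eta)^{d-j}\Big)^{1/2}\He_{d-j}(x)\He_j(y).
\]
\end{enumerate}
If $f$ is a square-integrable vector-valued function with Hermite components $f_j$ of degree $j$, then \ref{F:herm} gives
\begin{equation}\label{eq:spectral}
\E\|f(G)-f(\wt G)\|_2^2=2\sum_{j\ge0}\big(1-(1-\eta)^{j/2}\big)\E\|f_j(G)\|_2^2.
\end{equation}

\begin{lemma}[Weaker noise]\label{lem:weaker}
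Let $\cA_N$ be $(\rho,t)$-stable at noise level $\eta$. Let $\wh G$ have rows $r_ag^a+\sqrt{1-r_a^2}\,g'^a$, for given $r_a\in[1-\eta,1]$. Then $\P[\|\cA_N(G)-\cA_N(\wh G)\|_2>2\rho]\le2t$.
\end{lemma}

\begin{proof}
Realize the pair as $\sqrt{1-\eta}\,G^{(0)}+\sqrt\eta\,G^{(i)}$ for $i=1,2$. Here $G^{(0)}$ is independent of $(G^{(1)},G^{(2)})$, and the $a$-th rows of $G^{(1)}$ and $G^{(2)}$ have correlation $(r_a-1+\eta)/\eta\in[0,1]$. Now compare both outputs with $\cA_N(G^{(0)})$.
\end{proof}

\section{Properties of isolated solutions}\label{sec:properties}

\subsection{Isolation forces many small slacks}

\begin{proposition}\label{prop:structure}
Fix $\kappa\in\R$, $\alpha>0$ and $\beta\in(0,1)$. There is $c_*>0$ such that, with probability $1-o(1)$, every $N^\beta$-isolated solution $\sigma$ satisfies $H(\sigma)\ge c_*\log^2N$.
\end{proposition}

The proof needs two lemmas. The first says that about $n$ flips can shift the constraints by any prescribed vector of norm at most a constant times $n$, with an error of order $\sqrt n\log N$ in each entry.

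\begin{lemma}[Steering]\label{lem:steer}
With probability $1-o(1)$, the following holds for all $\sigma\in\Sigma_N$, all real $n\in[\log^2N,N/2]$ and all $b\in\R^M$ with $\|b\|_2\le n/4$. There is $J\subseteq[N]$ with $n/4\le|J|\le2n$ and
\[
\Big\|G\sigma_J-\frac nNG\sigma-b\Big\|_\infty\le11\sqrt n\log N.
\]
\end{lemma}

\begin{proof}
The right side of \ref{F:contr} is $O(\sqrt{N\log N})$, and $\E|\la G_i,u\ra|\ge\|u\|_2/2$. By Markov's inequality and a union bound, with probability $1-o(1)$ we have
\begin{equation}\label{eq:goodG}
\|G^{\mathsf T}u\|_1\ge\frac N2\|u\|_2-\sqrt N\log N\,\|u\|_1\ \text{ for all }u\in\R^M,
\qquad\max_{a,i}|g^a_i|\le3\sqrt{\log N}.
\end{equation}
Fix such a $G$. The compact convex set $\frac n{2N}G[-1,1]^N+\sqrt n\log N\,[-1,1]^M$ has support function
\[
\frac n{2N}\|G^{\mathsf T}u\|_1+\sqrt n\log N\,\|u\|_1\ge\frac n4\|u\|_2,
\]
so it contains $b$. Hence $\|\frac n{2N}Gy-b\|_\infty\le\sqrt n\log N$ for some $y\in[-1,1]^N$.

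Put each $i$ in $J$ independently with probability $\frac nN(1+\sigma_iy_i/2)$. Then $\E\sigma_J=\frac nN\sigma+\frac n{2N}y$. Each entry of $G(\sigma_J-\E\sigma_J)$ is a sum of independent centered terms bounded by $3\sqrt{\log N}$, with total variance at most $14n\log N$. By Bernstein's inequality, it exceeds $10\sqrt n\log N$ in absolute value with probability at most $2N^{-3}$. Also $\E|J|\in[n/2,3n/2]$, so $n/4\le|J|\le2n$ with probability $1-o(1)$. Some $J$ therefore has all the required properties.
\end{proof}

The second lemma uses the large number of possible flips to meet a separate error bound in each row. Define the decreasing function
\[
\psi(x):=\frac1{\P[|\xi|\le x]}-1,\qquad\text{which satisfies}\quad\psi(x)\le\frac Cx\,e^{-x^2/2}\quad(x>0).
\]
For an integer $k$ and a vector $\ell$ with positive entries, set
\begin{equation}\label{eq:param}
n=k^{4/3},\qquad p=\frac kn=k^{-1/3},\qquad L=\lceil\sqrt k\log N\rceil,\qquad
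\cost_k(\ell)=\sum_{a=1}^M\psi\Big(\frac{\ell_a}{3\sqrt k}\Big).
\end{equation}
Call $\ell\in\{1,\dots,L\}^M$ a \emph{$k$-profile} if at most $n$ of its entries are smaller than $L$ and $\cost_k(\ell)\le c_0k\log k$, where $c_0=1/20000$.

\begin{lemma}[Sparse rounding]\label{lem:round}
Fix $\beta\in(0,1/2]$. With probability $1-o(1)$, the following holds for every integer $k\in[N^{\beta/2},N^\beta]$, every $k$-profile $\ell$, every $\sigma\in\Sigma_N$ and every $J\subseteq[N]$ with $n/4\le|J|\le2n$. There is $I\subseteq J$ with $k/8\le|I|\le4k$ such that
\[
G(\sigma_I-p\sigma_J)=z+e,\qquad|z_a|\le\ell_a\ \text{ for all }a,\qquad\|e\|_2\le k^{6/7}.
\]
\end{lemma}

Boosting a second moment bound by concentration is a familiar device \cite{Fri90,Tal11}. Here we also need the admissible sets $I$ to be well spread, so that no small perturbation of the matrix damages all of them.

\begin{proof}
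There are at most $(2N+1)^{2n}(ML+1)^n=\exp(O(n\log N))$ pairs $(\sigma_J,\ell)$ for a given $k$. It therefore suffices to fix $k,\sigma_J,\ell$ and bound the failure probability by $\exp(-\frac14n\log^2N)$.

\smallskip\noindent\emph{Step 1: overlaps of random subsets.}
Let $I$ contain each element of $J$ independently with probability $p$, and put $x=\sigma_I-p\sigma_J$. Let $\cI$ be the family of subsets with $k/8\le|I|\le4k$. Then $\P[I\in\cI]=1-o(1)$, and $k/9\le\|x\|_2^2\le5k$ on $\cI$. Let $(I',x')$ be an independent copy, and set
\[
Y=\la x,x'\ra,\qquad q=\frac Y{\|x\|_2\|x'\|_2}.
\]
The variable $Y$ is a sum of independent centered terms bounded by $1$, with total variance at most $2np^2=2k^{2/3}$. Hence $\E Y^4\le Ck^{4/3}$, and
\[
\E\exp(tY)\le\exp\big(k^{2/3}t^2\exp|t|\big)\le\exp(k^{5/6}t^2)\qquad\text{for }|t|\le\tfrac16\log k.
\]
Taking $|t|=u\log k/(30k)$ gives $\P[|Y|\ge u]\le2\exp(-u^2\log k/(60k))$ for $0\le u\le5k$. When $I,I'\in\cI$, we have $|Y|\le5k$ and $2q^2\cost_k(\ell)\le162c_0Y^2\log k/k\le Y^2\log k/(120k)$. Integrating the tail bound yields
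\begin{equation}\label{eq:overlap}
\E\big[\exp(2q^2\cost_k(\ell));\ I,I'\in\cI\big]\le3.
\end{equation}

\smallskip\noindent\emph{Step 2: a second moment bound.}
Say that $I$ is \emph{admissible} for a matrix $X$ if $I\in\cI$ and $|(Xx)_a|\le\ell_a\|x\|_2/(3\sqrt k)$ for all $a$. This implies $|(Xx)_a|\le\ell_a$. Define
\[
Z(X)=\P_I[I\text{ is admissible}],\qquad R(X)=\E_{I,I'}[Y^2;\ I\text{ and }I'\text{ are admissible}].
\]
Let $P_a=\P[|\xi|\le\ell_a/(3\sqrt k)]$ and $P=\prod_aP_a$, so that $\E Z(G)=(1-o(1))P$. The indicator of a symmetric interval has only even Hermite coefficients. By \ref{F:herm}, two given sets in $\cI$ thus both meet the condition in row $a$ of $G$ with probability at most
\[
P_a^2+q^2(P_a-P_a^2)=P_a^2\Big(1+q^2\psi\Big(\frac{\ell_a}{3\sqrt k}\Big)\Big).
\]
So both are admissible with probability at most $P^2\exp(q^2\cost_k(\ell))$. By \eqref{eq:overlap} and Cauchy--Schwarz,
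\[
\E Z(G)^2\le2P^2,\qquad\E R(G)\le Ck^{2/3}P^2.
\]
The Paley--Zygmund inequality gives $Z(G)\ge\frac12\E Z(G)$ with probability at least $1/10$. Together with Markov's inequality for $R$, this shows that the set
\[
\cE=\{X:\ Z(X)>0,\ R(X)\le C'k^{2/3}Z(X)^2\}
\]
has Gaussian measure at least $1/20$, for a large absolute constant $C'$.

\smallskip\noindent\emph{Step 3: concentration.}
By \ref{F:iso}, outside an event of probability $\exp(-\frac14n\log^2N)$ we can write $G=X+\Delta$ with $X\in\cE$ and $\|\Delta\|_F^2\le n\log^2N$. Draw $I$ conditioned on being admissible for $X$, and let $\Gamma=\E[xx^{\mathsf T}]$ under this law. Then $\|\Gamma\|_F^2=R(X)/Z(X)^2$, so $\|\Gamma\|_{\mathrm{op}}\le Ck^{1/3}$. Consequently
\[
\E\|\Delta x\|_2^2=\operatorname{tr}(\Delta\Gamma\Delta^{\mathsf T})\le Ck^{1/3}n\log^2N=Ck^{5/3}\log^2N\le k^{12/7}.
\]
Choose an admissible $I$ with $\|\Delta x\|_2\le k^{6/7}$, and take $z=Xx$ and $e=\Delta x$.
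\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
We may assume $\beta\le1/2$. Fix $G$ satisfying the conclusions of both lemmas. Let $\sigma$ be a solution with $H(\sigma)<c_*\log^2N$, where $c_*\le1$ is chosen below, and write $s_a=s_a(\sigma)$. We construct another solution within distance $N^\beta$ of $\sigma$. Note that
\begin{equation}\label{eq:count}
\#\{a:s_a\le s\}\le(1+s)^2\log^2N\qquad(s\ge0).
\end{equation}

\smallskip\noindent\emph{Step 1: choosing a scale.}
For each power of two $k\in[N^{\beta/2},N^\beta/8]$, use the notation \eqref{eq:param} and put
\[
r=\frac{\sqrt k}{\log N},\qquad t_a=\max(s_a,r),\qquad\ell^{(k)}_a=\min(L,\lfloor t_a/8\rfloor).
\]
Since $\lfloor t_a/8\rfloor\ge(1+s_a)/20$,
\[
\cost_k(\ell^{(k)})\le M\psi\Big(\frac{\log N}3\Big)+\sum_a\psi\Big(\frac{1+s_a}{60\sqrt k}\Big).
\]
The sum of $x^2\psi(x)$ over any geometric progression of ratio $\sqrt2$ is bounded by an absolute constant. Therefore
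\[
\sum_k\frac{\cost_k(\ell^{(k)})}k\le1+CH(\sigma)\le1+Cc_*\log^2N.
\]
There are at least $\frac\beta2\log N$ values of $k$, and each has $\log k\ge\frac\beta2\log N$. If $c_*$ is small enough in terms of $\beta$, one of them satisfies $\cost_k(\ell^{(k)})\le c_0k\log k$. Fix this $k$ and put $\ell=\ell^{(k)}$. By \eqref{eq:count}, at most $(1+8L)^2\log^2N\le n$ entries of $\ell$ are smaller than $L$. Thus $\ell$ is a $k$-profile.

\smallskip\noindent\emph{Step 2: the main flip.}
Let $b_a=-\frac r{2p}\ind\{s_a\le r\}$. By \eqref{eq:count}, $\|b\|_2\le r^2\log N/p=n/\log N$. Take $J$ from Lemma~\ref{lem:steer}, and then take $I,z,e$ from Lemma~\ref{lem:round}. Put $\sigma'=\sigma-2\sigma_I$. Since $pn=k$, $p\sqrt n=k^{1/3}$ and $k\le\sqrt N$,
\[
s_a(\sigma')=\Big(1-\frac{2k}N\Big)s_a+r\ind\{s_a\le r\}-2z_a-2e_a+O(k^{1/3}\log N)
\]
uniformly in $a$. We have $s_a+r\ind\{s_a\le r\}\ge t_a$ and $2|z_a|\le t_a/4$, and the last term is $o(r)$. Hence
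\begin{equation}\label{eq:almost}
s_a(\sigma')+2e_a\ge r/2\qquad\text{for all }a.
\end{equation}

\smallskip\noindent\emph{Step 3: removing the error.}
Apply Lemma~\ref{lem:steer} to $\sigma'$ with $n'=k^{7/8}$ and $b'=-(1-2n'/N)e$. This is allowed because $\|b'\|_2\le k^{6/7}\le n'/4$. Let $J'$ be the resulting set, and put $\sigma''=\sigma'-2\sigma'_{J'}$. By \eqref{eq:almost},
\[
s_a(\sigma'')=\Big(1-\frac{2n'}N\Big)\big(s_a(\sigma')+2e_a\big)+O(k^{7/16}\log N)>0\qquad\text{for all }a.
\]
So $\sigma''$ is a solution. Finally, $0<k/8-2n'\le\dH(\sigma,\sigma'')\le4k+2n'\le N^\beta$.
\end{proof}

\subsection{Fragility of isolated solutions under perturbation}

We will need noise that acts on only some of the rows. The \emph{$(\eps,\eta)$-perturbation} $\wh G$ of $G$ replaces each row, independently with probability $\eps$, by the corresponding row of \eqref{eq:noise}. The pair $(G,\wh G)$ is exchangeable.

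\begin{proposition}\label{prop:fragile}
Let $\eta=o(1/N)$. For large $N$, the following holds for all $\eps\in(0,1]$ and $\sigma\in\Sigma_N$. If $\Omega$ is a measurable set of matrices $X$ with $\sigma\in\cS(X)$ and $H(\sigma;X)\ge c_*\log^2N$, then the $(\eps,\eta)$-perturbation satisfies
\[
\P[G\in\Omega,\ \wh G\in\Omega]\le\exp\Big(-\frac{c_*}{32}\,\eps\eta N\log^2N\Big)\,\P[G\in\Omega].
\]
\end{proposition}

\begin{proof}
Let $\phi(s)=\sqrt{1+s}$ for $s\ge0$ and $\phi(s)=0$ for $s<0$. If a row with slack $s\ge0$ is perturbed, its new slack is
\begin{equation}\label{eq:newslack}
s'=\sqrt{1-\eta}\,s-\big(1-\sqrt{1-\eta}\big)\kappa\sqrt N+\sqrt{\eta N}\,\xi.
\end{equation}
Thus $1+s'\le(1+s)(1+U)$, where $U=u(\xi+|\kappa|\sqrt\eta)$ and $u=\sqrt{\eta N}/(1+s)$. Note that $u=o(1)$ uniformly in $s$. For all real $x$ we have $\sqrt{(1+x)_+}\le1+x/2-x^2/8+|x|^3$. Therefore
\[
\frac{\E\phi(s')}{\phi(s)}\le1+\frac{u|\kappa|\sqrt\eta}2-\frac{u^2}8+O(u^3)\le1-\frac{u^2}{16}+2\kappa^2\eta.
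\]
Put $F(X)=\prod_a\phi(s_a(\sigma;X))$. The rows are perturbed independently, so for $G\in\Omega$,
\[
\frac{\E[F(\wh G)\mid G]}{F(G)}\le\exp\Big(-\frac{\eps\eta N}{16}H(\sigma;G)+2\kappa^2\eps\eta M\Big)\le\exp\Big(-\frac{c_*}{32}\,\eps\eta N\log^2N\Big).
\]
Since $F>0$ on $\Omega$, exchangeability and the inequality $1\le(y+y^{-1})/2$ give
\[
\P[G,\wh G\in\Omega]\le\E\Big[\ind\{G,\wh G\in\Omega\}\frac{F(\wh G)}{F(G)}\Big]\le\E\Big[\ind\{G\in\Omega\}\frac{F(\wh G)}{F(G)}\Big].
\]
The last two displays prove the claim.
\end{proof}

The proposition does not say that $\sigma$ stops being a solution. We will apply it to the set of instances on which an algorithm selects $\sigma$, and there it says that the selection changes.

\section{Proofs of main results}\label{sec:proofs}

\subsection{Auxiliary probabilistic lemmas}

Let $\Lambda(b)=b\log(1/b)$ on $[0,1]$, with $\Lambda(0)=0$. This function is concave, increases on $[0,1/e]$, and has maximum $1/e$. Our first lemma takes the place of Pitt's inequality. For general increasing events, a related strengthening of positive correlation is due to Gladkov \cite{Gla24}. The argument below uses the special form of orthants.

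\begin{lemma}[Exactly one orthant]\label{lem:orthant}
Let $\zeta$ be a standard Gaussian vector in $\R^M$. Let $Q_\sigma=\{x:x_a\ge\theta_{a,\sigma}\text{ for all }a\}$ be a finite indexed family of orthants, and let $Z(x)=\#\{\sigma:x\in Q_\sigma\}$. For every $\eps>0$,
\[
\sum_\sigma\P[\zeta\in Q_\sigma,\ Z(\zeta)=1]\,\big(1-\P[\zeta\in Q_\sigma]^\eps\big)\le(1+\eps)\,\Lambda\big(\P[Z(\zeta)=0]\big).
\]
\end{lemma}

\begin{proof}
We first prove a claim. Suppose that $X$ has independent nonnegative coordinates with $\P[X_a=0]\ge1/(1+\eps)$, and that no orthant in the family contains the origin. Then
\begin{equation}\label{eq:claim}
\P[Z(X)=1]\le(1+\eps)\Lambda(\P[Z(X)=0]).
\end{equation}
We use induction on $M$. For $M=0$ the family is empty and both sides vanish. For $M\ge1$, let
\[
\theta_*=\min\{\theta_{1,\sigma}:\ \theta_{a,\sigma}\le0\text{ for all }a\ge2\}\in(0,\infty].
\]
Let $b(x)$ and $u(x)$ be the probabilities that $Z(x,X_2,\dots,X_M)$ equals $0$ and $1$, respectively.

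If $0\le x<\theta_*$, the induction hypothesis gives $u(x)\le(1+\eps)\Lambda(b(x))$. If $x\ge\theta_*$, an orthant attaining the minimum always contains $(x,X_2,\dots,X_M)$, so $b(x)=0$. When it is the only orthant containing this point, lowering the first coordinate to any $x'<\theta_*$ gives a point in no orthant. Hence $u(x)\le b(x')$ for all such $x'$.

Put $\pi=\P[X_1\ge\theta_*]$ and $\bar b=\E[b(X_1)\mid X_1<\theta_*]$. Then $(1+\eps)(1-\pi)\ge1$ and $\P[Z(X)=0]=(1-\pi)\bar b$. By concavity,
\begin{align*}
\P[Z(X)=1]&\le(1+\eps)(1-\pi)\Lambda(\bar b)+\pi\bar b\\
&\le(1+\eps)(1-\pi)\Big(\Lambda(\bar b)+\bar b\log\frac1{1-\pi}\Big)=(1+\eps)\Lambda\big((1-\pi)\bar b\big).
\end{align*}
This proves \eqref{eq:claim}.

For the lemma, apply an increasing map to each coordinate so that the $\zeta_a$ become exponential with rate $1$. Let $\zeta'$ be an independent vector of independent exponentials with rate $\eps$, and let $\zeta^0=\min(\zeta,\zeta')$ coordinatewise. Since $\P[\zeta'\in Q_\sigma]=\P[\zeta\in Q_\sigma]^\eps$, the left side of the lemma equals $\P[Z(\zeta)=1,\ Z(\zeta^0)=0]$.

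By lack of memory, $X=\zeta-\zeta^0$ is independent of $\zeta^0$ and has independent coordinates with $\P[X_a=0]=1/(1+\eps)$. When $Z(\zeta^0)=0$, we may apply \eqref{eq:claim} to the orthants $Q_\sigma-\zeta^0$. This gives
\[
\P[Z(\zeta)=1,\ Z(\zeta^0)=0\mid\zeta^0]\le(1+\eps)\Lambda\big(\P[Z(\zeta)=0\mid\zeta^0]\big).
\]
The same bound is trivial when $Z(\zeta^0)>0$. Jensen's inequality completes the proof.
\end{proof}

The vector $\zeta$ will record the noise in a direction chosen using $G$, while the relevant rows will be chosen using $\wt G$. The next lemma shows that these choices cannot single out rows in which $\zeta_a$ is very large. Its proof is the usual Wiener chaos estimate for a Gaussian divergence.

\begin{lemma}[Selected rows]\label{lem:rows}
In \eqref{eq:noise}, suppose that $M\eta^2\le1$. Let $v=v(G)$ be a unit vector in $\R^N$, and put $\zeta_a=\la g'^a,v\ra$. For every probability vector $\pi=\pi(\wt G)$ on $[M]$, we have $\E\sum_a\pi_a\zeta_a^2\le3$.
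\end{lemma}

\begin{proof}
For $d\in\mathbb Z_{\ge0}^M$, let $\mathcal H_d$ be the span of the Hermite monomials of degree exactly $d_b$ in row $b$ for each $b$, and put $|d|=\sum_bd_b$. Expand $vv^{\mathsf T}=\sum_dB_d(G)$, where the symmetric matrix $B_d$ has entries in $\mathcal H_d$. Then $\sum_d\E\|B_d\|_F^2=1$, and
\[
\zeta_a^2-1=\sum_dF_{d,a},\qquad F_{d,a}=\big\la B_d(G),\,g'^a(g'^a)^{\mathsf T}-\mathrm{Id}\big\ra,\qquad\E F_{d,a}^2=2\,\E\|B_d\|_F^2.
\]
Let $f\in\mathcal H_{d'}$ have norm one, and expand $f(\wt G)$ in the variables $(G,G')$ using \ref{F:herm}. It is orthogonal to $F_{d,a}$ unless $d'$ is obtained from $d$ by adding $2$ to $d_a$. In that case, consider its component of degrees $d$ in $G$ and degree $2$ in $g'^a$. By Vandermonde's identity, this component has squared norm $\binom{d_a+2}2\eta^2(1-\eta)^{|d|}$.

It follows that, for fixed $a$, the variables $\E[F_{d,a}\mid\wt G]$ are orthogonal, and that
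\[
\sum_a\E\big(\E[\zeta_a^2-1\mid\wt G]\big)^2\le2\sum_d\E\|B_d\|_F^2\;\eta^2(1-\eta)^{|d|}\sum_a\binom{d_a+2}2.
\]
We have $\sum_a\binom{d_a+2}2\le M+\binom{|d|+2}2$. Also $\binom{|d|+2}2\eta^2(1-\eta)^{|d|}\le1$, since it is a binomial probability. The right side is thus at most $2(M\eta^2+1)\le4$. As $\sum_a\pi_a^2\le1$, Cauchy--Schwarz gives $\E\sum_a\pi_a(\zeta_a^2-1)\le2$.
\end{proof}

\subsection{Proof of the obstruction theorems}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:high}]
Let $p_N$ be the probability that $\cA_N$ $K$-locates a $K$-isolated solution. Put $\eta=\min(\eta_N,1/(N\log N))$, so that $\eta=o(1/N)$ and $\eta N\log^2N\to\infty$. By Lemma~\ref{lem:weaker}, every $(\eps,\eta')$-perturbation $\wh G$ with $\eta'\le\eta$ satisfies
\begin{equation}\label{eq:stab}
\P\big[\|\cA_N(G)-\cA_N(\wh G)\|_2>\sqrt K/6\big]\le2t_N.
\end{equation}

For a matrix $X$ and a given seed, at most one $K$-isolated solution lies within $\sqrt K/3$ of $\cA_N(X)$. Call it $\tau(X)$ if it exists and satisfies $H(\tau(X);X)\ge c_*\log^2N$. Otherwise put $\tau(X)=\bot$. By Proposition~\ref{prop:structure}, $\P[\tau(G)\ne\bot]=p_N-o(1)$. When $\tau(X)\neq\bot$, define
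\[
f_a(X)=\exp\Big(-\frac{8\,s_a(\tau(X);X)^2}{\eta N}\Big),\qquad f(X)=\sum_af_a(X).
\]
Thus $f$ is a smoothed count of the constraints whose slack is comparable to the noise.

\smallskip\noindent\emph{Step 1: many constraints are tight on the scale of the noise.}
We show that for every fixed $T$,
\begin{equation}\label{eq:manytight}
\P[\tau(G)\ne\bot,\ f(G)\le T]=o(1).
\end{equation}
Call this event $\mathcal B(G)$. Fix $\eps\in(0,1)$, put $\eta'=\eta/128$, and let $\wh G$ be the $(\eps,\eta')$-perturbation. Given the seed and the set of perturbed rows, $G$ and $\wh G$ have nonnegative row correlations. They are therefore conditionally independent and identically distributed given a shared Gaussian component. By Jensen's inequality,
\[
\P[\mathcal B(G)]^2\le\P[\mathcal B(G)\cap\mathcal B(\wh G)].
\]
Suppose that both events hold and that the two outputs are within $\sqrt K/6$ of each other. Then $\dH(\tau(G),\tau(\wh G))<K$. Since $\tau(\wh G)$ is isolated, either $\tau(G)=\tau(\wh G)$ or $\tau(G)\notin\cS(\wh G)$.

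For the first case, fix the seed and apply Proposition~\ref{prop:fragile} to the disjoint sets $\{X:\tau(X)=\sigma\}$. Summing over $\sigma$ gives
\[
\P[\tau(G)=\tau(\wh G)\ne\bot]\le\exp\Big(-\frac{c_*}{32}\,\eps\eta'N\log^2N\Big)=o(1).
\]
For the second case, \eqref{eq:newslack} shows that a row with slack $s\ge0$ becomes violated with probability at most
\[
\eps\,\Phi\Big(1-\frac s{2\sqrt{\eta'N}}\Big)\le C\eps\exp\Big(-\frac{s^2}{16\eta'N}\Big)=C\eps\exp\Big(-\frac{8s^2}{\eta N}\Big).
\]
On $\mathcal B(G)$, the conditional probability that $\tau(G)\notin\cS(\wh G)$ is thus at most $C\eps T$. Altogether, $\P[\mathcal B(G)]^2\le2t_N+o(1)+C\eps T$. Letting $N\to\infty$ and then $\eps\to0$ proves \eqref{eq:manytight}.

\smallskip\noindent\emph{Step 2: representing the candidates by orthants.}
From now on, let $\wt G$ be given by \eqref{eq:noise} at level $\eta$, and write $\wt\tau=\tau(\wt G)$. Define
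\[
\CAND=\{\sigma\in\Sigma_N:\ \|\sigma-\cA_N(G)\|_2\le\sqrt K/2\},\qquad Z=|\CAND\cap\cS(\wt G)|.
\]
The Hamming diameter of $\CAND$ is at most $K/4\le N/4$. Let $\cE$ be the event $\{\wt\tau\in\CAND\}$. By \eqref{eq:stab}, $\P[\cE]\ge p_N-o(1)$. By isolation, $Z=1$ on $\cE$.

Let $\sigma_0$ be the lexicographically first element of $\CAND$, or a fixed vertex if $\CAND$ is empty, and put $v=\sigma_0/\sqrt N$. Then $\la v,\sigma\ra\ge\sqrt N/2$ for all $\sigma\in\CAND$. Put $\zeta_a=\la g'^a,v\ra$. Let $\cF$ be the $\sigma$-field generated by $G$, the seed, and the vectors $g'^a-\zeta_av$. Then $\zeta$ is a standard Gaussian vector independent of $\cF$. For $\sigma\in\CAND$ we can write
\begin{equation}\label{eq:theta}
s_a(\sigma;\wt G)=\sqrt\eta\,\la v,\sigma\ra\,(\zeta_a-\theta_{a,\sigma}),
\end{equation}
where $\theta_{a,\sigma}$ is $\cF$-measurable. So $\sigma\in\cS(\wt G)$ exactly when $\zeta$ lies in the orthant with corner $(\theta_{a,\sigma})_a$. The Gaussian measure of this orthant is
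\[
q_\sigma=\prod_a\big(1-\Phi(\theta_{a,\sigma})\big).
\]

\smallskip\noindent\emph{Step 3: the located solution has a small orthant.}
Let $\pi_a=f_a(\wt G)/f(\wt G)$, with $\pi$ uniform when $\wt\tau=\bot$. Fix $R>0$. By Lemma~\ref{lem:rows}, applied for each seed, we have $\sum_a\pi_a\zeta_a^2\le R^2/2$ outside an event of probability $6/R^2$. When this holds, the rows with $|\zeta_a|\le R$ carry at least half the mass of $\pi$.

On $\cE$, equation \eqref{eq:theta} gives $\theta_{a,\wt\tau}\ge-R-2s_a(\wt\tau;\wt G)/\sqrt{\eta N}$ for each such row. Since $\Phi(-x)\ge ce^{-x^2}$ for $x\ge0$, we get $\Phi(\theta_{a,\wt\tau})\ge ce^{-2R^2}f_a(\wt G)$. Hence
\[
q_{\wt\tau}\le\exp\Big(-\frac c2\,e^{-2R^2}f(\wt G)\Big).
\]
Apply \eqref{eq:manytight} to $\wt G$, and then let $R\to\infty$. This shows that $q_{\wt\tau}\ind_\cE\to0$ in probability.

\smallskip\noindent\emph{Step 4: applying the orthant inequality.}
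Fix $\eps>0$. We use Step~3, then Lemma~\ref{lem:orthant} conditionally on $\cF$, and then concavity of $\Lambda$:
\begin{align*}
p_N-o(1)\le\E\big[\ind_\cE\,(1-q_{\wt\tau}^{\,\eps})\big]
&\le\E\sum_{\sigma\in\CAND}\ind\{\sigma\in\cS(\wt G),\ Z=1\}\,(1-q_\sigma^\eps)\\
&\le(1+\eps)\,\E\,\Lambda\big(\P[Z=0\mid\cF]\big)\le(1+\eps)\,\Lambda\big(\P[Z=0]\big).
\end{align*}
Since $\Lambda\le1/e$ and $\eps$ is arbitrary, Theorem~\ref{thm:main} follows.

If $\cA_N$ $K$-locates a solution of $\wt G$ and the two outputs are within $\sqrt K/6$, then $Z\ge1$. Under the hypothesis of Theorem~\ref{thm:high}, we thus have $\P[Z=0]\le\delta+o(1)$. Hence $\Lambda(\P[Z=0])\le\Lambda(\delta)+o(1)$, which proves that theorem.
\end{proof}

\subsection{The matching algorithm}

Assume that $(\alpha,\kappa)$ is strictly satisfiable, with constant $\delta_0$. Given $G$, each point of $\cS(G,\kappa+\delta_0)$ survives the additional constraints in that definition with probability at most $\Phi(-\kappa-\delta_0)^{\delta_0N/2}$. Since some point survives with high probability, there is $c_1>0$ with
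\begin{equation}\label{eq:many}
\P\big[|\cS(G,\kappa+\delta_0)|\ge e^{c_1N}\big]=1-o(1).
\end{equation}

Write $m_a(\sigma)=s_a(\sigma)/\sqrt N$. For a small constant $0<\lambda\le\min(\delta_0,1/2)$, define
\[
w(x)=\begin{cases}0,&x\le0,\\ (x/\lambda)\log(e\lambda/x),&0<x<\lambda,\\ 1,&x\ge\lambda.\end{cases}
\]
This function is nondecreasing, and $\min(x_+,1)\le w(x)\le1$. Set
\[
W_G(\sigma)=\prod_{a=1}^Mw(m_a(\sigma)),\qquad Z_G=\sum_\sigma W_G(\sigma),\qquad\mu_G=W_G/Z_G,
\]
with $\mu_G=0$ if $Z_G=0$. The measure $\mu_G$ is supported on solutions. By \eqref{eq:many}, $Z_G\ge e^{c_1N}$ with probability $1-o(1)$.

The seed is a family $(E_\sigma)_{\sigma\in\Sigma_N}$ of independent exponentials with rate $1$, and the algorithm is
\begin{equation}\label{eq:alg}
\cA_N(G)=\operatorname*{arg\,max}_{\sigma\in\Sigma_N}\,W_G(\sigma)/E_\sigma.
\end{equation}
If $Z_G=0$, it outputs a fixed vertex. Otherwise its output has law $\mu_G$ given $G$. This is the standard way to sample from many measures with shared randomness \cite{KT02,AS19}.

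We first show that a sample is isolated. This is a weighted analogue of the strong freezing theorem of Gong and Li \cite{GL26}. As in their proof, we randomize the number of constraints and use the fact that a new constraint decreases the partition function. They use a Poisson number, which costs a factor of order $\sqrt M$. The geometric weights below cost a factor of $2$.

\begin{lemma}\label{lem:isolated}
If $\lambda$ is small enough in terms of $\alpha$ and $\kappa$, then $\E\,\mu_G\big(\Sigma_N\setminus\cS^\circ_{\lambda^4N}(G)\big)=o(1)$.
\end{lemma}

\begin{proof}
Extend $G$ to an infinite sequence of independent rows, and let $\mu_n$ be the measure defined by the first $n$ rows. Fix $I\subseteq[N]$ with $1\le|I|=k\le\lambda^4N$, and write $\sigma^I=\sigma-2\sigma_I$. For $0\le j\le n$, define
\[
Q_{n,j}=\E\sum_\sigma\mu_n(\sigma)\ind\{m_a(\sigma^I)\ge0\text{ for all }a\le j\},\qquad
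\gamma_k=\E\big[w(m_1(\sigma))\ind\{m_1(\sigma^I)<0\}\big].
\]
The number $\gamma_k$ does not depend on $\sigma$. Since $w\le1$, we have $\mu_n(\sigma)\ge\mu_{n-1}(\sigma)w(m_n(\sigma))$. For $j<n$, exchange rows $j+1$ and $n$, and then integrate over row $n$:
\[
Q_{n,j}-Q_{n,j+1}=\E\sum_\sigma\mu_n(\sigma)\ind\{m_a(\sigma^I)\ge0\text{ for all }a\le j,\ m_n(\sigma^I)<0\}\ge\gamma_kQ_{n-1,j}.
\]
For $j\le M$, put $T_j=\sum_{n\ge M}2^{M-n}Q_{n,j}$. Then $T_0\le2$, and $T_j-T_{j+1}\ge\gamma_kT_j/2$ for $j<M$. Hence
\begin{equation}\label{eq:QMM}
\E\,\mu_G\{\sigma:\sigma^I\in\cS(G)\}=Q_{M,M}\le T_M\le2e^{-M\gamma_k/2}.
\end{equation}

It remains to bound $\gamma_k$ from below. Let $u=\sqrt{k/N}\le\lambda^2$. With $\xi$ independent of $m_1(\sigma)$, we can write
\[
m_1(\sigma^I)=(1-2u^2)m_1(\sigma)-2u^2\kappa+2u\sqrt{1-u^2}\,\xi.
\]
For small $\lambda$, this is negative whenever $m_1(\sigma)\in[u,2u]$ and $\xi\le-3$. Since $\lambda/u\ge(N/k)^{1/4}$, we obtain
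\[
\gamma_k\ge c_\kappa\,u\,w(u)\ge\frac{c_\kappa}{4\lambda}\,\frac kN\log\frac{eN}k,
\]
where $c_\kappa>0$ depends only on $\kappa$. For small enough $\lambda$, the bound \eqref{eq:QMM} is at most $2(eN/k)^{-2k}$. Summing over $I$ gives at most $2\sum_{1\le k\le\lambda^4N}(eN/k)^{-k}=o(1)$.
\end{proof}

Fix such a $\lambda$ and put $\iota_0=\lambda^4$. To prove stability, we need to show that a sample does not have too many small slacks. The next lemma examines one row given all the others. Its first assertion is a version of Talagrand's estimate for adding one constraint \cite{Tal11}; see also \cite{NS23}.

\begin{lemma}\label{lem:cavity}
There are constants $B,C$ such that the following holds for large $N$. Let $\mu$ be a probability measure on $\Sigma_N$ with $\max_\sigma\mu(\sigma)\le e^{-c_1N}$, and let $g$ be a standard Gaussian vector in $\R^N$. Given $g$, let $\nu$ be the law of $\la g,\sigma\ra/\sqrt N-\kappa$ for $\sigma\sim\mu$, and put $\bar w=\int w\,d\nu$. Then
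\[
\P[\bar w<N^{-B}]\le N^{-2},\qquad\E\Big[\frac{\nu([0,t])}{\bar w};\ \bar w\ge N^{-B}\Big]\le Ct\quad\text{for }\frac1N\le t\le1.
\]
\end{lemma}

\begin{proof}
Write $X_\sigma=\la g,\sigma\ra/\sqrt N$. By counting points in Hamming balls, there is $\eps>0$ such that two independent samples from $\mu$ satisfy
\begin{equation}\label{eq:apart}
\P\big[|\la\sigma,\sigma'\ra|>(1-\eps)N\big]\le e^{-c_1N/2}.
\end{equation}

\smallskip\noindent\emph{Step 1: the lower tail of $\bar w$.}
Draw $n$ independent samples $\sigma^1,\dots,\sigma^n$ from $\mu$. If $\bar w\le1/(2n)$, then $\nu([1,\infty))\le1/(2n)$. In that case $\max_jX_{\sigma^j}<\kappa+1$ with conditional probability at least $1/2$. By \eqref{eq:apart} and \ref{F:sud}, there is $\gamma\in(0,1]$ such that
\[
\P[\bar w\le1/(2n)]\le Cn^{-\gamma}+2n^2e^{-c_1N/2}.
\]
Put $B=3/\gamma$. Then $\P[\bar w\le x]\le Cx^\gamma$ for $N^{-B}\le x\le1$. This proves the first assertion, and it also gives
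\begin{equation}\label{eq:negmoment}
\E[\bar w^{-\gamma/2};\ \bar w\ge N^{-B}]\le C.
\end{equation}

\smallskip\noindent\emph{Step 2: a smooth approximation to $\nu$.}
Let $h=N^{-B-2}$. Given $g$, let $\varrho$ be the Lebesgue density of
\[
Y=\sqrt{1-h^2}\,X_\sigma+h\xi-\kappa,
\]
where $\sigma\sim\mu$ and $\xi$ are independent. The density of $Y+\kappa$ with respect to the standard Gaussian measure is $\sum_jb_j\He_j$, where $b_j=(1-h^2)^{j/2}\sum_\sigma\mu(\sigma)\He_j(X_\sigma)$. By \ref{F:herm} and \eqref{eq:apart},
\[
\E b_j^2\le(1-\eps)^j+e^{-c_1N/2}(1-h^2)^j.
\]
Fix an integer $r\ge8/\gamma$. Since $1/h$ is polynomial in $N$, we have $\E\sum_j(1+j)^{r+1}b_j^2\le C$. This sum bounds the squared Gaussian $L^2$ norm of each derivative of $\sum_jb_j\He_j$ up to order $r+1$. Sobolev embedding on a bounded interval therefore gives
\begin{equation}\label{eq:smooth}
\E R^2\le C,\qquad\text{where }R:=\sup_{x\in[0,3]}|\varrho^{(r)}(x)|.
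\end{equation}

We record two comparisons between $\nu$ and $\varrho$. If $X_\sigma-\kappa\in[0,t]$ and $\xi\in[1,2]$, then $Y\in[0,2t]$. So
\begin{equation}\label{eq:compare1}
\nu([0,t])\le Ct\sup_{[0,2]}\varrho.
\end{equation}
Next, the function $\chi(x)=\min(x_+,1)$ is $1$-Lipschitz and is constant on each side of $[0,1]$. Thus $|\chi(Y)-\chi(X_\sigma-\kappa)|\le h|\xi|+Ch^2$. Since $\chi\le w$, on the event $\bar w\ge N^{-B}$ we get
\begin{equation}\label{eq:compare2}
\int_0^3x\varrho(x)\,dx\le3(\bar w+Ch)\le6\bar w.
\end{equation}

\smallskip\noindent\emph{Step 3: interpolation.}
Assume $\bar w\ge N^{-B}$. Let $x\in[0,2]$ and $y\in(0,1]$, and let $P$ be the Taylor polynomial of $\varrho$ at $x$ of degree $r-1$. By equivalence of norms on polynomials of this degree, scaling, and \eqref{eq:compare2},
\[
\varrho(x)=P(x)\le\frac C{y^2}\int_0^y|P(x+u)|\,u\,du\le\frac C{y^2}\big(6\bar w+Ry^{r+2}\big).
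\]
Choose $y=\bar w^{1/(r+2)}$. With \eqref{eq:compare1}, this gives
\[
\frac{\nu([0,t])}{\bar w}\le Ct(1+R)\,\bar w^{-2/(r+2)}\le Ct(1+R)\,\bar w^{-\gamma/4}.
\]
The second assertion follows from Cauchy--Schwarz, \eqref{eq:negmoment} and \eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Part (i) follows from \eqref{eq:many} and Lemma~\ref{lem:isolated}. For part (ii), let $\eta=o(1/(N\log^2N))$. On the event $Z_G>0$, write $\sigma=\cA_N(G)$, $m_a=m_a(\sigma)$ and $V=\sum_am_a^{-2}$.

\smallskip\noindent\emph{Step 1: $\eta V\to0$ in probability.}
Let $Z_{-a}\ge Z_G$ be the partition function without row $a$. Define
\[
\cG_a=\{Z_{-a}\ge e^{c_1N},\ Z_G\ge N^{-B}Z_{-a}\},\qquad\cG=\bigcap_a\cG_a.
\]
When $Z_{-a}\ge e^{c_1N}$, the measure defined by the other rows satisfies the hypothesis of Lemma~\ref{lem:cavity}. With $g=g^a$ we have $\bar w=Z_G/Z_{-a}$ and, when $\bar w>0$,
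\[
\mu_G\{m_a\le t\}\le w(t)\,\nu([0,t])/\bar w.
\]
By \eqref{eq:many} and the lemma, $\P[\cG]=1-o(1)$, and
\[
\P[\cG,\ m_a\le t]\le Ct\,w(t)\le Ct^2\log(e/t)\qquad(1/N\le t\le1).
\]
Taking $t=1/N$ shows that $\min_am_a>1/N$ with probability $1-o(1)$. Summing over dyadic $t$ gives
\[
\E\big[V;\ \cG,\ \min_am_a>1/N\big]\le M+CM\sum_{0\le j\le\log_2N}(1+j)\le CN\log^2N.
\]
Markov's inequality completes this step.

\smallskip\noindent\emph{Step 2: the weight of the sample barely changes.}
Condition on $(G,\sigma)$, and let $\Delta_a$ be the change in $m_a(\sigma)$ when $G$ is replaced by $\wt G$. These are independent Gaussians with variance $\eta$ and $|\E\Delta_a|\le\eta(m_a+|\kappa|)$. The function $F=\log w$ is continuously differentiable on $(0,\infty)$. Direct computation gives $0\le F'(x)\le1/x$, and $|F''(x)|\le1/x^2$ for $x\ne\lambda$. Hence, conditionally,
\[
\E\sum_a\frac{\Delta_a^2}{m_a^2}+\Big|\E\sum_aF'(m_a)\Delta_a\Big|+\operatorname{Var}\Big(\sum_aF'(m_a)\Delta_a\Big)\le C\eta(M+V).
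\]
By Step~1, both $\sum_a\Delta_a^2/m_a^2$ and $\sum_aF'(m_a)\Delta_a$ tend to $0$ in probability. In particular, with high probability $|\Delta_a|\le m_a/2$ for all $a$. Taylor's theorem then gives
\[
\Big|\log\frac{W_{\wt G}(\sigma)}{W_G(\sigma)}\Big|\le\Big|\sum_aF'(m_a)\Delta_a\Big|+2\sum_a\frac{\Delta_a^2}{m_a^2}.
\]
So $W_{\wt G}(\sigma)/W_G(\sigma)\to1$ in probability.

\smallskip\noindent\emph{Step 3: the two outputs agree.}
Let $Z_\wedge=\sum_\tau\min(W_G(\tau),W_{\wt G}(\tau))$, and define $Z_\vee$ in the same way with a maximum. The ratio $Z_\wedge/Z_G$ is the $\mu_G$-average of $\min(1,W_{\wt G}/W_G)$. By Step~2, it tends to $1$ in probability. By exchangeability, so does $Z_\wedge/Z_{\wt G}$. Since $Z_\vee=Z_G+Z_{\wt G}-Z_\wedge$, we conclude that $Z_\wedge/Z_\vee\to1$ in probability.

Now fix $(G,\wt G)$ and a vertex $\tau$ with both weights positive. The probability that $\tau$ is the maximizer in \eqref{eq:alg} for both matrices equals
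\[
\Big(\sum_{\tau'}\max\Big(\frac{W_G(\tau')}{W_G(\tau)},\frac{W_{\wt G}(\tau')}{W_{\wt G}(\tau)}\Big)\Big)^{-1}\ge\frac{\min(W_G(\tau),W_{\wt G}(\tau))}{Z_\vee}.
\]
Summing over $\tau$, the outputs agree with conditional probability at least $Z_\wedge/Z_\vee$. This proves (ii).
\end{proof}

\subsection{Low-degree polynomials}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
(a) Projection onto $[-1,1]^N$ does not increase distances. By \eqref{eq:spectral}, a degree-$D$ algorithm therefore satisfies
\[
\E\|\cA_N(G)-\cA_N(\wt G)\|_2^2\le2CD\eta N,
\]
as in \cite[Lemma~3.4]{GJW24}. We may assume $D\ge1$. Take $\eta=\sqrt{K/D}/(N\log N)$. If $D=o(K\log^2N)$, then \eqref{eq:eta} holds and $D\eta N=o(K)$. By Markov's inequality, the algorithm is $(\sqrt K/12,o(1))$-stable, so Theorem~\ref{thm:main} applies.

(b) Let $\cA_N$ be the algorithm of Theorem~\ref{thm:converse}. For each seed, let $\cA_N^\circ$ be its Hermite truncation to degree $D_N$. Then $\E\|\cA_N^\circ\|_2^2\le N$. Applying \eqref{eq:spectral} with $\eta=1/D_N$ gives
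\[
2(1-e^{-1/2})\,\E\|\cA_N-\cA_N^\circ\|_2^2\le\E\|\cA_N(G)-\cA_N(\wt G)\|_2^2\le4N\,\P[\cA_N(G)\ne\cA_N(\wt G)]=o(N).
\]
Thus, with probability $1-o(1)$, the projection of $\cA_N^\circ(G)$ is within $\sqrt{\iota N}/3$ of $\cA_N(G)$, and the latter is an $\iota N$-isolated solution.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorems~\ref{thm:main} and~\ref{thm:converse} determine the noise level at which success with high probability becomes impossible. They do not determine the best success probability above that level. In particular, we have not shown that $1/e$ is attained, and we do not prove the $o(1)$ bound that \cite{GHLS26} asks for at larger noise.

\begin{problem}
Suppose that $1/(N\log^2N)\ll\eta_N\ll1/N$. For small $\iota$, can an algorithm that is stable at noise level $\eta_N$ locate an $\iota N$-isolated solution with probability bounded away from zero? If so, is $1/e$ the supremum?
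\end{problem}

The orthant representation \eqref{eq:theta} relies on the constraints being one-sided.

\begin{problem}
Is the noise threshold for reliably locating linearly isolated solutions also of order $1/(N\log^2N)$ in the symmetric binary perceptron?
\end{problem}

Finally, Proposition~\ref{prop:structure} uses order $\log N$ dyadic scales below the isolation radius. Fewer scales are available when the radius is smaller.

\begin{problem}
Determine the noise threshold when the isolation radius is $N^{o(1)}$.
\end{problem}

\end{document}
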